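# Sublinear-Time Algorithms for $L_\infty$-Constrained Robust MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast algorithms for robust Markov decision processes (RMDPs) usually aim to match the cost of an ordinary MDP. This paper shows that $L_\infty$ ambiguity can make the problem strictly cheaper. An SA-rectangular RMDP with $S$ states, $A$ actions, and budgets at least $\kappa$ can be solved deterministically in $\tilde O(SA/\kappa)$ operations, given the positions of the nominal probabilities that exceed $\kappa$. The bound depends only logarithmically on the horizon and the precision, and it is sublinear in the input size $S^2A$ when $\kappa$ is well above $1/S$. We prove that it is optimal up to logarithmic factors for $1/S\le\kappa\le1/8$. In contrast, nominal MDPs, $L_1$-constrained RMDPs, and S-rectangular $L_\infty$-constrained RMDPs all require $\Omega(S^2A)$ operations at high precision. The S-rectangular problem becomes sublinear once a small relative error in the budget is allowed.

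## 1 Introduction

Robust MDPs protect a policy against estimation errors by letting an adversarial nature choose the transition probabilities from an *ambiguity set* (Iyengar, 2005; Nilim and El Ghaoui, 2005; Wiesemann, Kuhn, and Rustem, 2013). One of the simplest such sets lets each probability move by at most a budget $\kappa$. Behzadian, Petrik, and Ho (2021) showed that a Bellman update for these $L_\infty$ sets costs little more than a nominal update. With their method, value iteration takes $\tilde O(S^2AH)$ operations, where $H=1/(1-\gamma)$ is the horizon. They also noted that $L_\infty$ sets lack the sparsity exploited by $L_1$ algorithms, because nature may change every probability at once.

We ask whether $L_\infty$ ambiguity can make an MDP *cheaper* to solve than it is without ambiguity, and by how much. The question arises because most of nature's changes set a probability to zero. In the terminology of Behzadian, Petrik, and Ho, all but $O(1/\kappa)$ states are *nones*, and their nominal probabilities need not be read.

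Our main contribution is an algorithm that solves the entire SA-rectangular RMDP for about the worst-case cost of one such sparse update. Table 1 lists the results. The algorithm needs the positions of the nominal probabilities above $\kappa$. Finding them by a full scan still gives nearly linear total time for every $\kappa\ge1/S$. When $\kappa$ is the Hoeffding confidence radius for $n$ samples per state and action, the bound becomes $\tilde O(SA\sqrt n)$, which grows more slowly than the cost of drawing the samples.

| $L_\infty$ ambiguity set | Value iteration | This paper | Lower bound (this paper) |
|---|---|---|---|
| SA-rectangular | $\tilde O(S^2AH)$ | $\tilde O(SA/\kappa)$ | $\Omega(SA\min\{S,1/\kappa\})$ |
| S-rectangular | $\tilde O(S^2AH)$ | – | $\Omega(S^2A)$ |
| S-rectangular, relative budget error $\beta$ | $\tilde O(S^2AH)$ | $\tilde O(SA^2/(\beta^2\kappa))$ | – |

Table 1: Operations needed to solve the RMDP to high precision.

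Much earlier work reduces the cost of a Bellman update or the number of updates (Givan, Leach, and Dean, 2000; Ho, Petrik, and Wiesemann, 2021, 2026). Asadi et al. (2026) prove that policy iteration is strongly polynomial for SA-rectangular $L_\infty$ sets at a fixed discount factor. Zhong and Ye (2026) give linear programming representations and further strongly polynomial algorithms. Those algorithms are exact, whereas ours pays $\log(1/\epsilon)$ for precision $\epsilon$. For nominal MDPs, interior-point methods take $\tilde O(S^2A+S^{2.5})$ time (van den Brand et al., 2021). Sampling methods can be sublinear, but they depend polynomially on $H$ and $1/\epsilon$ (Sidford et al., 2018). We know of no earlier sublinear bound for these RMDPs that is logarithmic in $1/\epsilon$.

Several of our tools are known. Turning a guaranteed transition into extra discounting goes back to Ross (1968), and a related span bound holds for total variation sets (Shi et al., 2023). Our inner loop is an asynchronous value iteration (Bertsekas, 1982), and our outer loop corrects a few aggregate values, in the spirit of Bertsekas and Castañon (1989). The outer loop adapts the method of Chen, Li, and Yannakakis (2024), which finds the fixed point of a contraction with few queries but much computation between them; see also Feodorov and Haslebacher (2026). The new ingredient is a property of $L_\infty$ sets: a response that is expensive to evaluate is also strongly attracted to one of logarithmically many averages of the value function. In so few dimensions, the computation between queries is affordable.

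Section 2 fixes the model. Sections 3 and 4 treat SA- and S-rectangular sets, and Section 5 gives the lower bounds. All proofs are in Appendix A.

*Notation:* $\Delta^S$ is the probability simplex, $\mathbf 1$ is the vector of ones, and $\|\cdot\|$ is the $L_\infty$-norm. We write $\operatorname{top}(x)=\max\{0,\max_i x_i\}$, and $L_k(v)$ is the mean of the $k$ smallest entries of $v$. The symbol $\tilde O$ hides logarithmic factors, including $\log(H/\epsilon)$.

## 2 Preliminaries: Robust MDPs

An RMDP has states $1,\dots,S$, actions $1,\dots,A$, rewards $r_{s,a}\in[0,1]$, nominal distributions $\bar p_{s,a}\in\Delta^S$, and a discount factor $\gamma\in(0,1)$. Nature's response to a value function $v$ with budget $\xi$ is
$$q_{s,a}(\xi,v)=r_{s,a}+\gamma\min\{p^{\mathsf T}v \mid p\in\Delta^S,\ \|p-\bar p_{s,a}\|\le\xi\}.$$
It is convex and non-increasing in $\xi$, and constant for $\xi\ge1$.

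*SA-rectangular sets* give each pair a budget $\kappa_{s,a}\in[\kappa,1]$, where $\kappa>0$. The Bellman operator is
$$(\mathfrak Tv)_s=\max_a q_{s,a}(\kappa_{s,a},v).$$

*S-rectangular sets* share one budget $\kappa$ among the actions. The operator of a randomized policy $\pi$ and the optimality operator are
$$(\mathfrak T^\pi_\kappa v)_s=\min_{y}\sum_a\pi_{s,a}\,q_{s,a}(y_a,v),\qquad (\mathfrak T_\kappa v)_s=\min_{y}\max_a q_{s,a}(y_a,v),\tag{1}$$
where $y\ge0$ and $\sum_ay_a\le\kappa$. The second formula follows from the minimax theorem (Behzadian, Petrik, and Ho, 2021, proof of Lemma A.3).

These operators are monotone $\gamma$-contractions. We denote the optimal robust value by $v^\star$ and the robust value of a policy by $v^\pi$. An *$\epsilon$-solution* is a pair $(v,\pi)$ with $\|v-v^\star\|\le\epsilon$ and $\|v^\pi-v^\star\|\le\epsilon$. Throughout, $\epsilon\in(0,1]$.

Real arithmetic, comparisons, and square roots have unit cost. So does a *probe*, which reads one entry $\bar p_{s,a,i}$. The input also contains *heavy lists* at a stated threshold $\tau$: for each pair $(s,a)$, the indices $i$ with $\bar p_{s,a,i}>\tau$. Each list has fewer than $1/\tau$ elements and does not depend on the rewards or the discount factor. One scan of the input produces the lists. Given a simulator, they can instead be found with high probability from $O(\tau^{-1}\log(SA/\tau))$ draws per pair, each checked by a probe.

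## 3 Solving SA-Rectangular RMDPs in Sublinear Time

We work with a slightly more general operator, which Section 4 also uses. A *row system* has $N$ rows. Each row $e$ belongs to a state and has a reward $r_e\in[0,1]$, a nominal distribution $\bar p_e$, and a budget $\xi_e\in[\kappa,1]$. Each state has at least one row. Let
$$\sigma_e(v)=\min\{p^{\mathsf T}v\mid p\in\Delta^S,\ \|p-\bar p_e\|\le\xi_e\},\qquad (\mathfrak Tv)_s=f_s\big((r_e+\gamma\sigma_e(v))_{e\text{ of }s}\big).$$
The function $f_s$ must be computable in time linear in its number of arguments and satisfy
$$f_s(0)=0,\qquad f_s(Q)-f_s(Q')\le\max_e(Q_e-Q'_e).\tag{2}$$
In particular, $f_s$ is monotone and $f_s(Q+c\mathbf 1)=f_s(Q)+c$. An SA-rectangular RMDP is the case $N=SA$ and $f_s=\max$. In this section the heavy lists have threshold $\kappa$, and we set
$$\theta=\kappa/2,\qquad J=\lceil\log_2(2/\kappa)\rceil.$$

### 3.1 Properties of Nature's Response

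Define the *width* of a row as
$$w_e=\frac1{\xi_e}\sum_i\min\{\bar p_{e,i},\xi_e\}.$$
The first lemma shows that the width bounds the cost of the usual greedy computation of $\sigma_e$ (Givan, Leach, and Dean, 2000).

**Lemma 3.1.** *We have $1\le w_e\le\min\{S,1/\kappa\}$. After $O(1/\kappa)$ preprocessing for row $e$, the value $\sigma_e(v)$ can be computed in $O(w_e)$ operations from the sorted list of the $\lceil w_e\rceil$ lowest states of $v$.*

A full update therefore costs $\tilde O(N/\kappa)$. Value iteration can still need many updates.

**Example 3.2.** *Take one action, budget $\kappa$, and $S\ge1+1/\kappa$. State 1 is absorbing with reward 0. Every other state has reward 1 and moves uniformly on $\{2,\dots,S\}$, so its width is $1/\kappa$. Starting from zero, state 1 keeps value 0, and the common value of the other states follows $x\leftarrow1+\gamma(1-\kappa)x$. For $\gamma\ge1-\kappa$, halving the error takes $\Omega(1/\kappa)$ updates, or $\Omega(S/\kappa^2)$ operations with the greedy method.*

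The next lemma is the key to removing the second factor $1/\kappa$. It says that a wide row sends mass to many low states, whatever the value function is.

**Lemma 3.3.** *For an integer $1\le k\le(w_e+1)/2$, let $g(v)=\sigma_e(v)-\theta L_1(v)-\theta kL_k(v)$. Then $1-\theta-\theta k\ge0$, and for all $v,v'$,*
$$g(v)-g(v')\le(1-\theta-\theta k)\max_i(v_i-v'_i).$$

Suppose that $L_k(v)$ were known and $k$ were comparable to $w_e$. The row would then behave as if its horizon were about $1/(\kappa w_e)$. Its cost per update times its horizon would be about $1/\kappa$, regardless of its width.

### 3.2 Multirate Value Iteration

Fix an integer $b\ge\max\{2,J\}$. We will take $b=\Theta(J^8)$. Let $d$ be the largest integer with $b^{d-1}\le\min\{S,1/\kappa\}$, so $d\le J$. Define the vector of averages
$$L(v)=\big(L_1(v),L_b(v),\dots,L_{b^{d-1}}(v)\big)\in\mathbb R^d.$$
For each row, let $k_e=b^{j(e)-1}$ be the largest power of $b$ that is at most $(w_e+1)/2$. Then $1\le j(e)\le d$ and $w_e<2bk_e$. Let $g_e$ be the function of Lemma 3.3 with $k=k_e$.

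We now drop the term $\theta L_1(v)$, which is common to all rows, and replace the remaining averages by a free parameter $\lambda\in\mathbb R^d$:
$$F(v,\lambda)_s=f_s\Big(\big(r_e+\gamma g_e(v)+\gamma\theta k_e\lambda_{j(e)}\big)_{e\text{ of }s}\Big).$$
This reduces the RMDP to a fixed-point problem in $d$ dimensions.

**Lemma 3.4.** *The maps $Uv=F(v,L(v))$ and $F(\cdot,\lambda)$ are $(1-\theta)$-contractions. Their respective fixed points $u^\star$ and $V(\lambda)$ have the following properties.*

1. *$\operatorname{top}(V(\lambda)-V(\lambda'))\le(1-\theta)\operatorname{top}(\lambda-\lambda')$, and the same inequality holds for $\Phi=L\circ V$.*
2. *The vector $\lambda^\star=L(u^\star)$ satisfies $V(\lambda^\star)=u^\star$ and $\Phi(\lambda^\star)=\lambda^\star$. Also, $\|u^\star\|\le1/\theta$.*
3. *If $\|u-u^\star\|\le\delta$, then $v=u+\gamma\theta HL_1(u)\mathbf 1$ satisfies $\|\mathfrak Tv-v\|\le2\delta$.*

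Algorithm 1 approximates $V(\lambda)$. It refreshes row $e$ only once every $k_e$ steps. The stronger contraction of a wide row makes up for the delay.

---

**Algorithm 1** Multirate value iteration

1. **input:** parameter $\lambda$, initial vector $v^0$, number of steps $M$
2. **for** $t=0,\dots,M-1$ **do**
3. &emsp;Select and sort the $\min\{S,\lceil1/\kappa\rceil\}$ lowest states of $v^t$, and compute $L(v^t)$
4. &emsp;For each row $e$ such that $k_e$ divides $t$, set $Q_e\leftarrow r_e+\gamma g_e(v^t)+\gamma\theta k_e\lambda_{j(e)}$
5. &emsp;For each state $s$, set $v^{t+1}_s\leftarrow f_s((Q_e)_{e\text{ of }s})$
6. **return** $v^M$

---

**Lemma 3.5.** *Algorithm 1 satisfies $\|v^M-V(\lambda)\|\le(1-\theta)^M\|v^0-V(\lambda)\|$. For $M\ge1/\kappa$, it takes $O(NbM)$ operations.*

### 3.3 Cutting Algorithm

We can now evaluate $\Phi$ approximately in $\tilde O(N/\kappa)$ operations. Iterating $\Phi$ would be too slow, because its contraction factor may be close to one. Instead, we keep a set of candidates for $\lambda^\star$ and discard part of it after each evaluation.

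For $x,y\in\mathbb R^d$, use the convention $x_0=y_0=0$. The *sectors* at $x$ are
$$C_i(x)=\{y\in\mathbb R^d\mid y_i-x_i=\operatorname{top}(y-x)\},\qquad i=0,\dots,d.$$
They cover $\mathbb R^d$ and overlap only in sets of volume zero. A point $x$ is *balanced* for a set $K$ if each sector at $x$ contains at least a fraction $1/(2d+2)$ of the volume of $K$.

---

**Algorithm 2** Halving the distance to $u^\star$

1. **input:** $u$ and $R>0$ with $\|u-u^\star\|\le R$
2. Set $K\leftarrow[-2,2]^d$, $\eta\leftarrow\theta^2/28$, and $M\leftarrow\lceil\theta^{-1}\ln(4/\eta)\rceil$
3. **repeat**
4. &emsp;Find a point $x$ balanced for $K$, and set $\lambda\leftarrow L(u)+Rx$
5. &emsp;Let $u'$ be the output of Algorithm 1 on $(\lambda,u,M)$, and set $\hat z\leftarrow(L(u')-\lambda)/R$
6. &emsp;**if** $\hat z_i\le-3\eta$ for some $i$ **then** $K\leftarrow K\setminus C_i(x)$ for one such $i$
7. &emsp;**else if** $\hat z_i\ge6\eta/\theta$ for some $i$ **then** $K\leftarrow K\setminus C_0(x)$
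8. &emsp;**else return** $u'$

---

Repeated calls to Algorithm 2 give our main result.

**Theorem 3.6.** *For every row system and $\delta\in(0,1]$, a deterministic algorithm finds $v$ with $\|\mathfrak Tv-v\|\le2\delta$ in $O(N\kappa^{-1}J^c\log(2/\delta))$ operations, where $c$ is an absolute constant. In particular, an $\epsilon$-solution of an SA-rectangular RMDP can be computed in*
$$O\!\left(\frac{SA}{\kappa}\,\log^c\frac2\kappa\,\log\frac{2H}\epsilon\right)$$
*operations.*

The proof uses two more lemmas. The first bounds the work between evaluations.

**Lemma 3.7.** *Let $K$ be $[-2,2]^d$ with at most $m$ sectors removed, and suppose that its volume is at least $(2\eta)^d$. Every point balanced for $K$ lies in $[-2,2]^d$. One such point can be found in $n^{2d+O(1)}\log(1/\eta)$ operations, where $n=d(m+d+3)$.*

The second shows that few evaluations are needed.

**Lemma 3.8.** *In Algorithm 2, the volume of $K$ is always at least $(2\eta)^d$. The algorithm removes at most $2d(d+1)\ln(2/\eta)$ sectors, and its output satisfies $\|u'-u^\star\|\le R/2$.*

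The cost in Lemma 3.7 is exponential in $d$, and this determines our choice of $b$. Since $n=O(J^4)$, a base $b=\Theta(J^8)$ gives $n^{2d}\le b^d\le b/\kappa$.

Algorithms 1 and 2 never use $\gamma<1$. For $\gamma=1$ they produce $u$ with $\|\mathfrak Tu-u-\theta L_1(u)\mathbf 1\|\le2\delta$. They therefore solve the robust average-reward optimality equation to this residual within the same bound.

## 4 Solving S-Rectangular RMDPs in Sublinear Time

With a shared budget, nature may spend almost nothing on some action. The response for that action then depends on its whole nominal distribution. Section 5 shows that this obstacle is unavoidable. It disappears if we compare against a slightly larger budget.

Let $\kappa\in(0,A]$ and $\beta\in(0,1]$. Set $h=\beta/6$ and $\tau=h\kappa/A$, and define a grid of budgets by
$$\xi_0=0,\qquad\xi_{i+1}=\varphi(\xi_i),\qquad\varphi(\xi)=\tau+(1+h)\xi.$$
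Let $G$ be the largest index with $\xi_G\le(1+\beta)\kappa$. Since $\xi_i=\frac\kappa A((1+h)^i-1)$, we have $G=O(\beta^{-1}\log(2A))$.

For each $s$, $a$, and $1\le i\le G$, create a row with reward $r_{s,a}$, distribution $\bar p_{s,a}$, and budget $\min\{\xi_i,1\}\ge\tau$. Combine the rows of a state as in (1):
$$f_s(Q)=\min\Big\{\max_aQ_{a,i_a}\ \Big|\ 1\le i_a\le G,\ \sum_a\xi_{i_a}\le(1+\beta)\kappa\Big\}.\tag{3}$$
Formula (3) does not require $Q_{a,i}$ to be convex in the budget. This matters because Algorithm 1 refreshes these values at different times. In the following theorem, subscripts on value functions indicate the budget.

**Theorem 4.1.** *Given heavy lists at threshold $\tau$, a deterministic algorithm computes $v$ and a randomized policy $\pi$ with*
$$v^\star_{(1+\beta)\kappa}-\tfrac\epsilon2\mathbf 1\ \le\ v\ \le\ v^\pi_\kappa+\tfrac\epsilon2\mathbf 1$$
*in $O\big(\frac{SA^2}{\beta^2\kappa}\log^{c'}\!\frac A\tau\,\log\frac{2H}\epsilon\big)$ operations, where $c'$ is an absolute constant.*

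Thus $\pi$ guarantees against budget $\kappa$, up to $\epsilon$, whatever any policy can guarantee against budget $(1+\beta)\kappa$. The work per state does not depend on $S$.

## 5 Lower Bounds

The next theorem shows that Theorem 3.6 is nearly optimal. It also shows that its speedup is unavailable in the neighboring models.

**Theorem 5.1.** *Let $S\ge8$, $A\ge2$, and $0<\kappa\le1/8$. Consider a randomized algorithm that receives heavy lists at any one fixed threshold for free. Suppose that, on every instance, it returns $v$ with $\|v-v^\star\|\le\epsilon$ with probability at least $2/3$. On some instance, its expected number of probes is*

1. *$\Omega(SA\min\{S,1/\kappa\})$ for SA-rectangular $L_\infty$ sets with budget $\kappa$, if $\epsilon<\gamma\kappa/4$;*
2. *$\Omega(S^2A)$ for nominal MDPs, for SA-rectangular $L_1$ sets with budget $\kappa$, and for S-rectangular $L_\infty$ sets with budget $\kappa$, if $\epsilon<\gamma/(2S^2)$.*

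For example, fix $\kappa$ and $\gamma$ and take $\epsilon=S^{-3}$. The SA-rectangular $L_\infty$ problem then takes $O(SA\log S)$ operations, while the nominal problem needs $\Omega(S^2A)$.

## 6 Conclusion

For $1/S\le\kappa\le1/8$, the cost of solving an SA-rectangular $L_\infty$-constrained RMDP to high precision is $SA/\kappa$, up to logarithmic factors. The ambiguity set limits both the number of transitions that matter and the effective horizon, and these two costs can be traded against each other row by row.

The results are asymptotic. The power of $\log(1/\kappa)$ is large, and we have not implemented the algorithms. A practical replacement for the cutting step would be valuable. We have also not determined the optimal dependence on $A$ and $\beta$ in Theorem 4.1.

## References

Asadi, A.; Chatterjee, K.; Goharshady, E.; Karrabi, M.; Montaseri, A.; and Pagano, C. 2026. Strongly polynomial time complexity of policy iteration for $L_\infty$ robust MDPs. arXiv:2601.23229.

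Aurenhammer, F.; Hoffmann, F.; and Aronov, B. 1998. Minkowski-type theorems and least-squares clustering. *Algorithmica* 20.

Behzadian, B.; Petrik, M.; and Ho, C. P. 2021. Fast algorithms for $L_\infty$-constrained S-rectangular robust MDPs. *NeurIPS*.

Bertsekas, D. P. 1982. Distributed dynamic programming. *IEEE Transactions on Automatic Control* 27.

Bertsekas, D. P., and Castañon, D. A. 1989. Adaptive aggregation methods for infinite horizon dynamic programming. *IEEE Transactions on Automatic Control* 34.

Bubeck, S. 2015. Convex optimization: Algorithms and complexity. *Foundations and Trends in Machine Learning* 8.

Chen, X.; Li, Y.; and Yannakakis, M. 2024. Computing a fixed point of contraction maps in polynomial queries. *STOC*.

Feodorov, A., and Haslebacher, S. 2026. Faster approximate fixed points of $\ell_\infty$-contractions. Preprint.

Givan, R.; Leach, S.; and Dean, T. 2000. Bounded-parameter Markov decision processes. *Artificial Intelligence* 122.

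Ho, C. P.; Petrik, M.; and Wiesemann, W. 2021. Partial policy iteration for $L_1$-robust Markov decision processes. *JMLR* 22.

Ho, C. P.; Petrik, M.; and Wiesemann, W. 2026. Efficient algorithms for robust Markov decision processes with $s$-rectangular ambiguity sets. arXiv:2602.05591.

Iyengar, G. N. 2005. Robust dynamic programming. *Mathematics of Operations Research* 30.

Lasserre, J. B. 1983. An analytical expression and an algorithm for the volume of a convex polyhedron in $\mathbb R^n$. *Journal of Optimization Theory and Applications* 39.

Nilim, A., and El Ghaoui, L. 2005. Robust control of Markov decision processes with uncertain transition matrices. *Operations Research* 53.

Ross, S. M. 1968. Non-discounted denumerable Markovian decision models. *Annals of Mathematical Statistics* 39.

Shi, L.; Li, G.; Wei, Y.; Chen, Y.; Geist, M.; and Chi, Y. 2023. The curious price of distributional robustness in reinforcement learning with a generative model. *NeurIPS*.

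Sidford, A.; Wang, M.; Wu, X.; and Ye, Y. 2018. Variance reduced value iteration and faster algorithms for solving Markov decision processes. *SODA*.

van den Brand, J.; Lee, Y. T.; Liu, Y. P.; Saranurak, T.; Sidford, A.; Song, Z.; and Wang, D. 2021. Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. *STOC*.

Wiesemann, W.; Kuhn, D.; and Rustem, B. 2013. Robust Markov decision processes. *Mathematics of Operations Research* 38.

Zhong, H., and Ye, Y. 2026. Linear programming representations and strongly polynomial algorithms for robust Markov decision processes. arXiv:2610.02131.

## A Technical Results and Proofs

### A.1 Proofs of Results in Section 3

*Proof of Lemma 3.1.* Drop the subscript $e$. Each term $\min\{\bar p_i,\xi\}$ is at most $\xi$, and their sum is at most 1. Hence $w\le\min\{S,1/\xi\}$. If some $\bar p_i\ge\xi$, then $w\ge1$. Otherwise $w=1/\xi\ge1$.

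Let $\ell_i=\max\{\bar p_i-\xi,0\}$ and $c_i=\xi+\min\{\bar p_i,\xi\}\in[\xi,2\xi]$. The feasible distributions are exactly the vectors
$$p=\ell+x,\qquad 0\le x_i\le c_i,\qquad\sum_ix_i=1-\sum_i\ell_i=\xi w.$$
The vector $\ell$ has at most $w$ nonzero entries. These entries and $w$ are found from the heavy list in $O(1/\kappa)$ operations. An optimal $x$ fills the capacities $c_i$ in increasing order of $v_i$. Each capacity is at least $\xi$ and is found by one probe, so the filling ends within $\lceil w\rceil$ states. ∎

*Proof of Lemma 3.3.* Fix an ordering of the states, and consider the closed cone of vectors that are non-decreasing in that order. The same greedy distribution $p$ is optimal throughout this cone.

When the filling reaches the $i$-th state, with $i\le k$, the remaining mass is at least
$$\xi w-2\xi(k-1)\ge\xi.$$
Each of the first $k$ states therefore has probability at least $\xi\ge2\theta$. On the cone, $g$ is linear. Its coefficients are obtained from $p$ by subtracting $2\theta$ at the first state and $\theta$ at each of the next $k-1$ states. They are nonnegative and sum to $1-\theta-\theta k$.

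This proves the inequality when $v$ and $v'$ lie in the same cone. In general, divide the segment from $v'$ to $v$ into finitely many pieces, each within one cone, and add the inequalities. ∎

*Proof of Lemma 3.4.* Lemma 3.3 and (2) give
$$\operatorname{top}\big(F(v,\lambda)-F(v',\lambda')\big)\le(1-\theta)\max\{\operatorname{top}(v-v'),\operatorname{top}(\lambda-\lambda')\}.\tag{4}$$
Each $L_k$ is monotone and commutes with adding constants, so $\operatorname{top}(L(v)-L(v'))\le\operatorname{top}(v-v')$. Both contraction claims follow because $\|x\|=\max\{\operatorname{top}(x),\operatorname{top}(-x)\}$.

For part 1, let $D=\operatorname{top}(V(\lambda)-V(\lambda'))$. By (4), $D\le(1-\theta)\max\{D,\operatorname{top}(\lambda-\lambda')\}$. This forces $D\le(1-\theta)\operatorname{top}(\lambda-\lambda')$. Applying $L$ gives the bound for $\Phi$.

For part 2, the identity $u^\star=F(u^\star,\lambda^\star)$ gives $V(\lambda^\star)=u^\star$ and hence $\Phi(\lambda^\star)=\lambda^\star$. Since $U0\in[0,1]^S$, we have $\|u^\star\|\le1+(1-\theta)\|u^\star\|$.

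For part 3, the definition of $g_e$ gives $\mathfrak Tu=Uu+\gamma\theta L_1(u)\mathbf 1$. With $\alpha=\gamma\theta HL_1(u)$, it follows that
$$\mathfrak Tv=\mathfrak Tu+\gamma\alpha\mathbf 1=Uu+\alpha\mathbf 1.$$
Thus $\mathfrak Tv-v=Uu-u$, whose norm is at most $2\delta$. ∎

*Proof of Lemma 3.5.* Let $E_t=\|v^t-V(\lambda)\|$. Assume inductively that $E_{t'}\le(1-\theta)^{t'}E_0$ for all $t'\le t$.

Every row is refreshed at time 0. The value $Q_e$ used for $v^{t+1}$ was therefore computed at some time $t'$ with $t+1-k_e\le t'\le t$. By Lemma 3.3 and Bernoulli's inequality, it differs from the corresponding value at $V(\lambda)$ by at most
$$(1-\theta k_e)E_{t'}\le(1-\theta)^{k_e+t'}E_0\le(1-\theta)^{t+1}E_0.$$
Inequality (2) completes the induction.

Line 3 takes $O(SJ)$ operations using linear-time selection. Scanning the rows and evaluating the functions $f_s$ take $O(N)$ per step. Since $M\ge1/\kappa\ge k_e$, row $e$ is refreshed at most $2M/k_e$ times. Each refresh costs $O(w_e)=O(bk_e)$ by Lemma 3.1. The total is $O(NbM)$ because $N\ge S$ and $b\ge J$. ∎

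*Proof of Lemma 3.7.* If $C_0(x)$ meets $K$, then $x\ge-2\cdot\mathbf 1$. If $C_i(x)$ meets $K$ for some $i\ge1$, then $x_i\le2$. Hence every balanced point lies in the cube.

*Existence.* We use the convex function associated with semi-discrete transport (Aurenhammer, Hoffmann, and Aronov, 1998). Let $\mu$ be the uniform distribution on $K$, and set
$$\psi(x)=\int\operatorname{top}(y-x)\,d\mu(y)+\frac1{d+1}\sum_{i=1}^dx_i.$$
Sector boundaries have measure zero, so $\psi$ is differentiable, with
$$\partial_i\psi(x)=\frac1{d+1}-\mu(C_i(x)),\qquad\mu(C_0(x))=\frac1{d+1}+\sum_{i=1}^d\partial_i\psi(x).$$
Thus $x$ is balanced whenever $\|\nabla\psi(x)\|_1\le1/(2d+2)$.

The value $\psi(x)$ is within 2 of the mean of $x_0,\dots,x_d$ minus their minimum. Hence $\psi(x)\ge\|x\|/(d+1)-2$, and $\psi$ has a global minimizer. This minimizer is balanced, so it lies in the cube.

*Smoothness.* Let $\|x-x'\|\le\rho$. A point $y$ that belongs to exactly one of $C_i(x)$ and $C_i(x')$ satisfies
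$$|(y_i-y_k)-(x_i-x_k)|\le2\rho$$
for some $k\ne i$. Each of these $d$ slabs meets the cube in volume at most $\rho4^d$. Therefore
$$|\mu(C_i(x))-\mu(C_i(x'))|\le d\rho(2/\eta)^d.$$
It follows that $\nabla\psi$ is Lipschitz in the Euclidean norm with constant $\Lambda=d^{3/2}(2/\eta)^d$. A gradient step then gives $\|\nabla\psi(x)\|_2^2\le2\Lambda(\psi(x)-\min\psi)$. Consequently, $x$ is balanced if
$$\psi(x)-\min\psi\le\zeta:=\frac1{8\Lambda d(d+1)^2}.$$

*Search.* We use the ellipsoid method (Bubeck, 2015, Theorem 2.4). For a convex function bounded by a constant on $[-2,2]^d$, it produces a $\zeta$-optimal point among its first $O(d^2\log(d/\zeta))$ iterates. Each iterate needs at most one gradient and $O(d^2)$ further operations. Here $|\psi|\le6$ on the cube. One of the first $O(d^3\log(1/\eta))$ iterates is therefore balanced, and we recognize it from its sector volumes.

*Volumes.* The cube, the removed sectors, and the sectors at $x$ are described by at most $2d+dm+d(d+1)/2<n$ hyperplanes. These divide the cube into at most $n^d$ cells of positive volume.

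The recursion of Lasserre (1983) expresses the volume of a polytope as a weighted sum of the volumes of its projected facets. With at most $n$ inequalities, it has depth at most $d$, branching at most $n$, and polynomial work per node. It therefore takes $n^{d+O(1)}$ operations.

Enumerate the cells by inserting the hyperplanes one at a time and discarding pieces of volume zero. The sides on which a cell lies determine whether it belongs to $K\cap C_i(x)$, up to a set of measure zero. All sector volumes, and hence one gradient, thus cost $n^{2d+O(1)}$ operations. Since $d\le n$, the stated bound follows. ∎

*Proof of Lemma 3.8.* Rescale $\Phi$ by setting
$$\Psi(x)=\frac{\Phi(L(u)+Rx)-L(u)}R,\qquad x^\star=\frac{\lambda^\star-L(u)}R.$$
Then $\Psi(x^\star)=x^\star$ and $\|x^\star\|\le1$. By Lemma 3.4,
$$\operatorname{top}(\Psi(x)-\Psi(x'))\le(1-\theta)\operatorname{top}(x-x').\tag{5}$$
We show by induction that $K$ contains $B=\{y\mid\|y-x^\star\|<\eta\}$, which has volume $(2\eta)^d$. This holds initially.

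While it holds, Lemma 3.7 provides a balanced point with $\|x\|\le2$. Hence $\|\lambda-\lambda^\star\|\le3R$ and $\|V(\lambda)-u\|\le4R$. Lemma 3.5 gives $\|u'-V(\lambda)\|\le\eta R$. The true residual $z=\Psi(x)-x$ therefore satisfies $\|\hat z-z\|\le\eta$. There are three cases.

*Line 6 applies.* Then $z_i\le-2\eta$, and (5) gives
$$x_i^\star-x_i=\Psi_i(x^\star)-\Psi_i(x)+z_i\le\operatorname{top}(x^\star-x)-2\eta.$$
Every $y\in B$ satisfies $y_i-x_i<\operatorname{top}(x^\star-x)-\eta<\operatorname{top}(y-x)$. Thus $B$ avoids $C_i(x)$.

*Line 7 applies.* Since Line 6 does not apply, $z\ge-4\eta\mathbf 1$. The identity $x-x^\star=\Psi(x)-\Psi(x^\star)-z$ and (5) give $\operatorname{top}(x-x^\star)\le4\eta/\theta$. For the index in Line 7,
$$x_i^\star-x_i\ge z_i-\operatorname{top}(x-x^\star)\ge\frac{6\eta}\theta-\eta-\frac{4\eta}\theta\ge\eta.$$
Every $y\in B$ has $y_i>x_i$, so $B$ avoids $C_0(x)=\{y\mid y\le x\}$.

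*Line 8 applies.* Then $\|z\|\le7\eta/\theta$. Because $\Psi$ is a $(1-\theta)$-contraction, $\|x-x^\star\|\le7\eta/\theta^2=1/4$. Hence
$$\|u'-u^\star\|\le\eta R+\|V(\lambda)-V(\lambda^\star)\|\le\eta R+R/4\le R/2.$$

Each removal multiplies the volume of $K$ by at most $1-1/(2d+2)$. The volume starts at $4^d$ and stays at least $(2\eta)^d$. This allows at most $2d(d+1)\ln(2/\eta)$ removals. ∎

*Proof of Theorem 3.6.* For every $b\ge2$ we have $d\le J$, and $\ln(2/\eta)=O(J)$. By Lemma 3.8, one call to Algorithm 2 has $O(J^3)$ iterations. The parameter $n$ of Lemma 3.7 is therefore at most $CJ^4$, for an absolute integer $C\ge2$ that does not depend on $b$.

Choose $b=C^2J^8$. Then $n^{2d}\le b^d\le b/\kappa$, so each balanced point costs $O(\kappa^{-1}J^{O(1)})$ operations. Each call to Algorithm 1 costs $O(NbM)=O(N\kappa^{-1}J^9)$. The preprocessing of Lemma 3.1 costs $O(N/\kappa)$ in total.

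Start with $u=0$ and $R=1/\theta$, and halve $R$ after each call to Algorithm 2. After $\lceil\log_2(1/(\theta\delta))\rceil$ calls, $\|u-u^\star\|\le\delta$. Part 3 of Lemma 3.4 gives the required $v$ within the stated time.

For an SA-rectangular RMDP, take $\delta=\epsilon/(4H)$. Compute a policy $\pi$ that is greedy for $v$ with one more sparse update. Then $v$ has residual at most $2\delta$ under both $\mathfrak T$ and the Bellman operator of $\pi$. It is thus within $2H\delta=\epsilon/2$ of both $v^\star$ and $v^\pi$. ∎

### A.2 Proofs of Results in Section 4

*Proof of Theorem 4.1.* The choice $i_a=1$ for all $a$ is feasible in (3), and a minimum of maxima satisfies (2).

To evaluate (3), form the prefix minima $Q'_{a,i}=\min_{j\le i}Q_{a,j}$. Then $f_s(Q)\le t$ holds exactly when
$$A\tau+\sum_{a}\sum_{i=1}^G(\xi_{i+1}-\xi_i)\,\mathbb 1[Q'_{a,i}>t]\le(1+\beta)\kappa.$$
Indeed, the left side adds up the cheapest grid budget that brings each action to level $t$. It charges the infeasible amount $\xi_{G+1}$ when there is none. Thus $f_s(Q)$ is a weighted quantile, which weighted selection finds in $O(AG)$ operations.

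We therefore have a row system with $N=SAG$ and budgets at least $\tau$. Call its operator $\mathfrak T^\circ$. Theorem 3.6 gives $v$ with $\|\mathfrak T^\circ v-v\|\le\epsilon/(2H)$ within the stated time. Restricting nature to the grid can only increase the value, so
$$\mathfrak T_{(1+\beta)\kappa}v\le\mathfrak T^\circ v\le v+\tfrac{\epsilon}{2H}\mathbf 1.$$
Iterating this inequality proves $v^\star_{(1+\beta)\kappa}\le v+\frac\epsilon2\mathbf 1$. In the same way, the other inequality of the theorem follows once we find $\pi$ with $\mathfrak T^\pi_\kappa v\ge\mathfrak T^\circ v$.

Fix $s$ and write $q_a(\xi)=q_{s,a}(\xi,v)$. Every $y\ge0$ with $\sum_ay_a\le\kappa$ satisfies
$$\sum_a\varphi(\varphi(y_a))\le A\tau(2+h)+(1+h)^2\kappa=(1+4h+2h^2)\kappa\le(1+\beta)\kappa.\tag{6}$$
In particular, $\xi_i\le\kappa$ implies $i+2\le G$.

Let $\tilde q_a$ be the linear interpolation of the points $(\xi_i,q_a(\xi_{i+1}))$, $0\le i<G$, restricted to $[0,\kappa]$. It interpolates $q_a\circ\varphi$, so it is convex and non-increasing. For $y_a\in[0,\kappa]$ with $\xi_i\le y_a<\xi_{i+1}$,
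$$q_a(\xi_{i+2})\le\tilde q_a(y_a)\le q_a(\xi_{i+1})\le q_a(y_a).\tag{7}$$
Let $\bar t=\min_y\max_a\tilde q_a(y_a)$, where $y$ ranges as in (1). Since $\xi_{i+2}\le\varphi(\varphi(y_a))$, inequalities (6) and (7) give $\bar t\ge(\mathfrak T^\circ v)_s$. By (7), it remains to find $\pi_s$ with $\sum_a\pi_{s,a}\tilde q_a(y_a)\ge\bar t$ for every feasible $y$.

We recover $\pi_s$ from slopes, following Ho, Petrik, and Wiesemann (2021). The function $\tilde q_a^{-1}(t)=\min\{y\in[0,\kappa]\mid\tilde q_a(y)\le t\}$ is convex, non-increasing, and piecewise linear on $[\tilde q_a(\kappa),\infty)$. The level $\bar t$ is the smallest $t$ in the common domain with $\sum_a\tilde q_a^{-1}(t)\le\kappa$. Sorting the breakpoints and searching them finds it in $O(AG\log(AG))$ operations.

If $\bar t=\tilde q_a(\kappa)$ for some $a$, play that action. Otherwise $\sum_a\tilde q_a^{-1}(\bar t)=\kappa$. Let $-\omega_a\le0$ be the left slope of $\tilde q_a^{-1}$ at $\bar t$. These slopes are not all zero, by the minimality of $\bar t$. Convexity gives
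$$y_a\ge\tilde q_a^{-1}(\tilde q_a(y_a))\ge\tilde q_a^{-1}(\bar t)-\omega_a(\tilde q_a(y_a)-\bar t).$$
Summing over $a$ yields $\sum_a\omega_a(\tilde q_a(y_a)-\bar t)\ge0$, so $\pi_{s,a}\propto\omega_a$ suffices. The required values $q_a(\xi_i)$ come from one more sparse update. ∎

### A.3 Proofs of Results in Section 5

*Proof of Theorem 5.1.* Let $m_0=\lfloor\min\{S,1/\kappa\}/8\rfloor$ in part 1 and $m_0=\lfloor S/8\rfloor$ in part 2. Choose $m\in\{m_0,2m_0\}$ so that the threshold of the heavy lists lies outside $[\frac3{8m},\frac5{8m}]$. This is possible because the two intervals are disjoint. Set $\nu=1/(8m)$.

*The instances.* States $1,\dots,m$ are *low* and have reward 0. States $m+1,\dots,2m$ are *high* and have reward 1. Every action in these states leads nominally to state 1. All rewards below are nonnegative, so in every model the low states have value 0 and the high states have value 1.

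The other $S-2m\ge S/2$ states are *test states*. In the base instance, each of their actions has reward 0 and is uniform on the first $2m$ states. The S-rectangular case modifies this slightly below.

For a test state $s$, an action $a\ge2$, and $i\le m$, define a perturbed instance by moving mass $\nu$ in $\bar p_{s,a}$ from state $i$ to state $m+i$. This changes two entries and no heavy list. Different perturbations change disjoint pairs of entries.

For a nominal distribution supported on the first $2m$ states, the $L_\infty$ response is
$$q_{s,a}(\xi,v^\star)=r_{s,a}+\gamma\sum_{j\text{ high}}\max\{\bar p_{s,a,j}-\xi,0\}.\tag{8}$$
The right side is a lower bound because $v^\star\ge0$. Nature attains it by moving mass from each state $m+i$ to state $i$.

*SA-rectangular $L_\infty$ sets.* Here $m\le1/(4\kappa)$, so every high entry exceeds $\kappa$. By (8), the perturbation raises $v^\star_s$ by $\gamma\nu\ge\gamma\kappa/2>2\epsilon$.

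*Nominal MDPs and $L_1$ sets.* The response is $\gamma$ times the nominal mass on high states, less $\gamma\kappa/2$ in the $L_1$ case. The perturbation raises $v^\star_s$ by $\gamma\nu\ge\gamma/(2S)>2\epsilon$.

*S-rectangular $L_\infty$ sets.* At every test state, let action 1 lead to state $m+1$ with reward 0, and give the other actions reward $\gamma(1/2-\kappa)$. In the base instance, (8) gives $q_{s,1}(\xi)=\gamma(1-\xi)$ and $q_{s,a}(0)=\gamma(1-\kappa)$ for $a\ge2$. Hence $v^\star_s=\gamma(1-\kappa)$ by (1).

After the perturbation, $q_{s,a}(\xi)\ge\gamma(1-\kappa+\nu-m\xi)$. Play action 1 with probability $m/(m+1)$ and action $a$ otherwise. Since $y_1+y_a\le\kappa$, this guarantees at least
$$\frac\gamma{m+1}\big(m(1-y_1)+1-\kappa+\nu-my_a\big)\ge\gamma(1-\kappa)+\frac{\gamma\nu}{m+1}.$$
Because $m\le S/4$, the increase is at least $\gamma/S^2>2\epsilon$.

*Counting probes.* In every case, no output is correct for both the base instance and a perturbed instance. Run the algorithm on the two instances with the same random choices. The outputs agree unless the run on the base instance probes one of the two changed entries. Each run succeeds with probability at least $2/3$, so such a probe occurs with probability at least $1/3$. Summing over the disjoint pairs, the expected number of probes on the base instance is at least
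$$\tfrac13(S-2m)(A-1)m=\Omega(SAm).$$
This proves both parts. ∎
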